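# The distance to ill-posedness of Riemannian approximation problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breiding and Vannieuwenhoven computed the condition number $\kappa$ of a critical point of the distance from an input to a submanifold of $\mathbb R^n$. They interpreted it as an inverse distance to ill-posedness along one normal line. For compact connected smooth submanifolds, we determine when this extends to the distance $\rho$ in which the input may move freely. If the manifold is taut, then $\rho\ge c/\kappa$ at all well-posed critical points. Otherwise $\rho$ can be as small as a constant times $\kappa^{-2}$. Among local minimizers, this quadratic behavior occurs exactly when some input has a local minimizer that is not global. If there is none, then $\rho\ge c\kappa^{-3/2}$ at local minimizers with bounded residual, and every exponent $1+1/(2k)$, $k\ge1$, is optimal for some convex surface. For local minimizers on a taut manifold, the infimum of $\kappa\rho$ equals the reach.

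## 1. Introduction

Fitting a smooth model to data $a\in\mathbb R^n$ leads to the problem
$$\min_{x\in\mathcal I}d_a(x),\qquad d_a(x)=\tfrac12\|x-a\|^2 .$$
Breiding and Vannieuwenhoven [BV1] found the condition number of each critical point of this problem. In [BV1, Section 4] they relate it to the nearest ill-posed input on the line through $a$ and $x$. A *condition number theorem* in the sense of Demmel [D] and Renegar [R] would allow perturbations in every direction. We ask when such a theorem holds, and what replaces it when it fails.

**Assumption 1.** Unless stated otherwise, $\mathcal I\subset\mathbb R^n$ is a compact connected embedded $C^\infty$ submanifold without boundary, of dimension $m\ge1$.

### 1.1. The condition number

We recall the setting of [BV1]. The critical tuples form the $n$-dimensional manifold
$$\mathcal S=\{(a,x)\in\mathbb R^n\times\mathcal I\mid \eta:=a-x\in \mathrm N_x\mathcal I\},$$
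with projection $\Pi(a,x)=a$. The Hessian of $d_a$ at $x$ is $H=\mathbf 1-S_\eta$, where $S_\eta$ is the Weingarten map. The kernel of $\mathrm D\Pi$ is $\{0\}\times\ker H$.

A tuple is *well-posed* if $H$ is invertible. These tuples form an open dense set $\mathcal W$, whose complement we denote by $\Sigma$. Near a well-posed tuple there is a smooth solution map $x=\Phi(a)$, and
$$\mathrm D\Phi=H^{-1}\mathrm P_{\mathrm T_x\mathcal I},\qquad \kappa(a,x)=\|\mathrm D\Phi\|=\|H^{-1}\|. \tag{1.1}$$
The well-posed local minimizers form the set $\mathcal W_+$ on which $H$ is positive definite. A local minimizer is *spurious* if it is not global.

### 1.2. The distance to ill-posedness

We measure how far the input must move before a given critical point degenerates:
$$\rho(a,x)=\inf\{\operatorname{length}(\Pi\circ\gamma)\mid \gamma \text{ is a piecewise smooth path in }\mathcal S\text{ from }(a,x)\text{ to }\Sigma\}.$$
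If $\kappa>1$, then $S_\eta$ has an eigenvalue $\lambda>0$ with $|1-\lambda|=1/\kappa$. Moving the input to $x+\eta/\lambda$, as in [BV1], gives
$$\rho\le\frac{\|\eta\|}{\kappa-1}. \tag{1.2}$$
It follows that $\kappa$ stays bounded along any input path shorter than $\rho$. The critical point can therefore be continued along every such path.

Our question is whether (1.2) has a converse. Call $\alpha$ an *admissible exponent for critical points* if for every $R>0$ there is $c>0$ such that
$$\rho\ge c\,\kappa^{-\alpha}\quad\text{on }\mathcal W\cap\{\|\eta\|\le R\}.$$
Admissibility *for local minimizers* is defined with $\mathcal W_+$ in place of $\mathcal W$. By (1.2), no exponent below $1$ is admissible. The exponent $1$ is a condition number theorem.

### 1.3. Related work

Condition number theorems are known for many problems in linear algebra and optimization [D, R, BC]. Best rank-$r$ approximation is an example on a noncompact manifold. Its condition number is $\sigma_r/(\sigma_r-\sigma_{r+1})$ [BV2], while the distance to the matrices with $\sigma_r=\sigma_{r+1}$ is $(\sigma_r-\sigma_{r+1})/\sqrt2$. We know of no earlier characterization of the manifolds that behave in this way.

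The closest geometric work concerns taut submanifolds, defined in Section 2. Ozawa [O] proved that their distance functions are Morse–Bott, and Wiesendorf [W1] proved the converse. Chi [C] showed that they are algebraic. Recently Wiesendorf [W2] proved that tautness is equivalent to the Dupin condition. The negative half of Theorem 3.2 follows quickly from [W2]. The positive half needs an estimate that is uniform in the input, which the Morse–Bott property alone does not supply.

We borrow two further ideas. Integrating a differential inequality for $\kappa$ is Demmel's method [D]. Closing up descending cells with curvature spheres is the method of Bott and Samelson, as used by Thorbergsson [T].

### 1.4. Main contributions

The table lists the optimal exponents.

| Manifold | Critical points | Local minimizers |
|---|---|---|
| Taut | $1$ | $1$, with the reach as best constant |
| Not taut, no spurious minimizer for any input | $2$ | at most $3/2$; every $1+\frac1{2k}$ occurs |
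| A spurious minimizer for some input | $2$ | $2$ |

Thus the interpretation in [BV1] extends to a condition number theorem for all critical points precisely on taut manifolds. For local minimizers, any exponent below $2$ improves automatically to $3/2$ and excludes spurious minimizers for every input. We do not determine whether further optimal exponents between $1$ and $3/2$ occur.

### 1.5. Outline

Section 2 collects the geometry we need. Sections 3 and 4 treat critical points and local minimizers, and Section 5 treats triangulation. The proofs are in Appendix A.

## 2. Preliminaries

We write $\sigma=1/\kappa$ for the least singular value of $H$. It is continuous on $\mathcal S$ and vanishes exactly on $\Sigma$. The *focal set* $\mathcal F=\Pi(\Sigma)$ is closed, and it has measure zero by Sard's theorem. The letters $c$ and $C$ denote positive constants that may change between formulas.

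### 2.1. Taut manifolds

The manifold $\mathcal I$ is *taut* if, for every $a\notin\mathcal F$, the number of critical points of $d_a$ equals the sum of the $\mathbb Z_2$-Betti numbers of $\mathcal I$. For such $a$, the $\mathbb Z_2$-homology of each sublevel set of $d_a$ or $-d_a$ then injects into that of $\mathcal I$. Examples include round spheres, rotation groups, Grassmannians of orthogonal projectors, and isospectral manifolds of symmetric matrices [CR].

A function is *Morse–Bott* if its critical set is a disjoint union of closed submanifolds whose tangent spaces are the kernels of the Hessian.

**Theorem 2.1** (Wiesendorf [W2]). *Under Assumption 1 the following are equivalent, and they imply that $\mathcal I$ is real analytic.*

1. *$\mathcal I$ is taut.*
2. *Every $d_a$ is Morse–Bott.*
3. *On the part of the unit normal bundle where the principal curvatures have locally constant multiplicities, each is constant along its curvature surfaces.*

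The *medial axis* $\mathcal M$ consists of the inputs with more than one nearest point on $\mathcal I$. The *reach* is $\tau=\operatorname{dist}(\mathcal I,\mathcal M)>0$. The nearest point map is continuous at distances less than $\tau$ from $\mathcal I$.

### 2.2. Folds

A critical point of a function $f$ is a *fold* if the Hessian has a one-dimensional kernel $\mathbb Rv$ and $(f\circ\gamma)'''(0)\neq0$ for curves $\gamma$ through the point with $\gamma'(0)=v$. This derivative does not depend on the curve. We call $(a,x)$ a fold if $x$ is a fold of $d_a$.

A *spherical function* is the restriction to $\mathcal I$ of a multiple of $\|y\|^2$ plus an affine function. If it is critical at $x$, then up to a constant it equals
$$f(y)=\tfrac\lambda2\|y-x\|^2-\langle\nu,y-x\rangle,\qquad \nu\in\mathrm N_x\mathcal I. \tag{2.1}$$
Its Hessian at $x$ is $\lambda\mathbf 1-S_\nu$. If $\lambda\ne0$, then $f=\lambda(d_a-d_a(x))$ with $a=x+\nu/\lambda$. We use Theorem 2.1 in the following form.

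**Lemma 2.2.** *If $\mathcal I$ is taut, no spherical function has a fold. Otherwise some $d_a$ has a fold.*

## 3. The distance to ill-posedness of critical points

A fold behaves like a double root of a polynomial, and this is the worst case.

**Proposition 3.1.** *The exponent $2$ is admissible for critical points. Every fold $(a,x)$ is a limit of well-posed tuples with $\rho\le C\kappa^{-2}$. If $H\succeq0$ at the fold, these tuples can be chosen in $\mathcal W_+$. The statements about folds do not require compactness.*

Our first main result shows that no exponent between $1$ and $2$ is ever optimal for critical points.

**Theorem 3.2** (Critical points).

1. *If $\mathcal I$ is taut, there is $c>0$ such that $\rho\ge c/\kappa$ on all of $\mathcal W$.*
2. *If $\mathcal I$ is not taut, there is a bounded sequence in $\mathcal W$ with $\kappa\to\infty$ and $\rho\le C\kappa^{-2}$.*

The only compact surfaces with taut embeddings are the sphere, the torus and the projective plane [B, CR]. Every other compact surface therefore has optimal exponent $2$, in every embedding and every codimension.

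A similar dichotomy holds if an input is declared ill-posed as soon as one of its critical points is degenerate. For $a\notin\mathcal F$, let $\kappa_{\max}(a)$ be the largest condition number of a critical point of $d_a$.

**Corollary 3.3.** *If $\mathcal I$ is taut, then $\operatorname{dist}(a,\mathcal F)\ge c/\kappa_{\max}(a)$ for all $a\notin\mathcal F$. Otherwise there is a bounded sequence of inputs outside $\mathcal F$ along which $\operatorname{dist}(a,\mathcal F)\to0$ and $\operatorname{dist}(a,\mathcal F)\le C\kappa_{\max}(a)^{-2}$.*

## 4. The distance to ill-posedness of local minimizers

Optimization methods usually return local minimizers, so one might hope that the bad tuples of Theorem 3.2 can be avoided in practice. Whether they can depends on a global property of the problem.

**Theorem 4.1** (Local minimizers).

1. *If some $d_a$ has a spurious local minimizer, there is a bounded sequence in $\mathcal W_+$ with $\kappa\to\infty$ and $\rho\le C\kappa^{-2}$.*
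2. *Otherwise the exponent $3/2$ is admissible for local minimizers.*

The value $3/2$ cannot be lowered. For an integer $k\ge1$, let $h$ be the even polynomial with $h(\pm1)=0$ and $h''(z)=1-\frac12(1-z^2)^{k-1}$. Define the smooth convex surface
$$\mathcal I_k=\{(z,w)\in[-1,1]\times\mathbb R^2\mid \tfrac12\|w\|^2+h(z)=0\}.$$
For $k=1$ this is a prolate spheroid.

**Theorem 4.2** (Intermediate exponents). *No distance function on $\mathcal I_k$ has a spurious local minimizer. The least admissible exponent for local minimizers on $\mathcal I_k$ is $1+\frac1{2k}$.*

Our proof of Theorem 3.2 gives no explicit constant. For local minimizers we can identify the best one.

**Theorem 4.3** (Best constant). *Let $\mathcal I$ be taut, with reach $\tau$. For every $(a,x)\in\mathcal W_+$,*
$$\rho(a,x)=\operatorname{dist}(a,\mathcal M)\ge\frac{\tau}{\kappa(a,x)}.$$
*Moreover, $\inf_{\mathcal W_+}\kappa\rho=\tau$.*

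On a taut manifold, the condition number thus certifies a ball of radius $\tau/\kappa$ around the input on which the best approximation is unique and smooth.

## 5. Triangulation in computer vision

Consider the two-camera triangulation problem of [BV1, Section 9]. Its manifold $\mathcal I_{\rm MV}\subset\mathbb R^4$ is three-dimensional and noncompact. It lies in the epipolar quadric
$$q(x_1,x_2)=\begin{bmatrix}x_2\\1\end{bmatrix}^TF\begin{bmatrix}x_1\\1\end{bmatrix}=0,$$
where the fundamental matrix $F$ has rank two [HZ]. Let $s_1\ge s_2$ be the singular values of the upper left $2\times2$ block of $F$.

**Proposition 5.1.** *Suppose $s_1>s_2$. For each $x$ in an open dense subset of $\mathcal I_{\rm MV}$ there is a fold $(a,x)$ with $H\succeq0$. Consequently there is a bounded sequence in $\mathcal W_+$ with $\kappa\to\infty$ and $\rho\le C\kappa^{-2}$.*

The imaging map is a diffeomorphism onto $\mathcal I_{\rm MV}$. By [BV1, Section 6], the condition number of the reconstructed world point is therefore locally comparable to $\kappa$, so the same conclusion holds for it. In the excluded case $s_1=s_2$, the quadric is a hyperplane or is congruent to the cone of singular $2\times2$ matrices.

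## Appendix A. Proofs of the technical results

We begin with two lemmas that reduce lower bounds on $\rho$ to estimates of a third derivative.

**Lemma A.1.** *Let $(a,x)\in\mathcal W$ and let $\varphi$ be a local parametrization of $\mathcal I$ with $\varphi(0)=x$. Suppose that $\mathrm D\varphi(0)$, its pseudoinverse, and $\mathrm D^2\varphi(0)$ have norm at most $L$. Let $A$ and $T$ be the second and third derivatives of $d_a\circ\varphi$ at $0$. Then, with $C$ depending only on $L$,*
$$\|\mathrm D^2\Phi\|\le C\Big(\kappa^2+\max_{\|z\|=1}|T(A^{-1}z,A^{-1}z,A^{-1}z)|\Big).$$

*Proof.* For a unit vector $b$, write $\Phi(a+sb)=\varphi(u(s))$. Then $\nabla(d_a\circ\varphi)(u)=s\,\mathrm D\varphi(u)^Tb$. Differentiating twice at $s=0$ gives
$$A\dot u=\mathrm D\varphi^Tb,\qquad A\ddot u+T(\dot u,\dot u,\cdot)=2\langle \mathrm D^2\varphi(\dot u,\cdot),b\rangle. \tag{A.1}$$
Since $A=\mathrm D\varphi^TH\,\mathrm D\varphi$, we have $\|A^{-1}\|\le L^2\kappa$. Hence $\langle\ddot u,z\rangle=-T(\dot u,\dot u,A^{-1}z)+O(\kappa^2)$ for unit $z$. Now use $\mathrm D^2\Phi(b,b)=\mathrm D\varphi\,\ddot u+\mathrm D^2\varphi(\dot u,\dot u)$ and polarization. ∎

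**Lemma A.2.** *Let $\mathcal V$ be $\mathcal W$ or $\mathcal W_+$, and let $\alpha\ge1$. If $\|\mathrm D^2\Phi\|\le C\kappa^{1+\alpha}$ on $\mathcal V$, then $\rho\ge\kappa^{-\alpha}/(\alpha C)$ on $\mathcal V$. If such a bound holds on each bounded part of $\mathcal V$, then $\alpha$ is admissible for $\mathcal V$.*

*Proof.* A path from $\mathcal V$ stays in $\mathcal V$ until it first meets $\Sigma$. Along it, (1.1) gives $|\dot\kappa|\le\|\mathrm D^2\Phi\|\|\dot a\|$ almost everywhere. Hence $|\frac{d}{dt}\sigma^\alpha|\le\alpha C\|\dot a\|$, and integration proves the first claim.

On $\mathcal S$ we have
$$d\big(\tfrac12\|\eta\|^2\big)=\langle\eta,da\rangle. \tag{A.2}$$
A path of input length at most $1$ starting in $\{\|\eta\|\le R\}$ therefore stays in $\{\|\eta\|\le R+1\}$. This gives $\rho\ge\min\{1,c\sigma^\alpha\}$ on $\{\|\eta\|\le R\}$, where $\sigma$ is bounded. ∎

### A.1. Proofs for Sections 2 and 3

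*Proof of Lemma 2.2.* Let $I\!I$ be the second fundamental form. The third derivative of (2.1) along the geodesic with unit velocity $v$ is $-\langle(\nabla_vI\!I)(v,v),\nu\rangle$. So a fold is the same as a simple eigenvalue $\lambda$ of $S_\nu$, with unit eigenvector $v$, for which this number is nonzero.

Up to sign, the number is also the derivative of $\lambda$ in direction $v$ when $\nu$ is parallel transported. A small movement in that direction thus gives a fold with $\lambda\neq0$, that is, a fold of some $d_a$. Morse–Bott functions have no folds, so the first claim follows from Theorem 2.1.

If $\mathcal I$ is not taut, condition 3 of that theorem fails. By the Codazzi equation it holds automatically for multiplicities at least two (see the proof of Lemma A.4). It therefore fails for a simple principal curvature, which gives a fold. ∎

*Proof of Proposition 3.1.* By compactness we can choose parametrizations centered at all points of $\mathcal I$, on a ball of fixed radius, with a common $L$ and bounded $C^4$ norms. For bounded $\|\eta\|$, the tensor $T$ is bounded and $\kappa$ is bounded below. Lemma A.1 gives $\|\mathrm D^2\Phi\|\le C\kappa^3$, and Lemma A.2 applies with $\alpha=2$.

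At a fold with kernel $\mathbb Rv$, take a curve $(a(t),x(t))$ in $\mathcal S$ with initial velocity $(0,v)$. Then $\dot a(t)=O(t)$, so $\rho\le Ct^2$ along it. In a fixed chart the Hessian is $A+tT(v,\cdot,\cdot)+O(t^2)$. Its small eigenvalue is $tT(v,v,v)/\|v\|^2+O(t^2)$, so $\kappa\asymp1/|t|$. If $H\succeq0$ at $t=0$, one sign of $t$ makes the Hessian positive definite. ∎

The main step toward Theorem 3.2 is a Morse lemma whose charts stay regular as the Hessian degenerates.

**Lemma A.3.** *Suppose that $\mathcal I$ is analytic and no spherical function has a fold. Let $f_t$ be given by (2.1), with $x(t),\lambda(t),\nu(t)$ analytic near $t=0$. Then there are local parametrizations $\varphi_t(u)$ of $\mathcal I$, jointly analytic near $(t,u)=(0,0)$, such that $\varphi_t(0)=x(t)$ and each $f_t\circ\varphi_t$ is a quadratic form.*

*Proof.* We construct, by induction on $j$, jointly analytic parametrizations centered at $x(t)$ in which
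$$f_t(\varphi_t(u,w))=\sum_{i=1}^j\pm t^{k_i}u_i^2+t^kg(t,w),\qquad w\in\mathbb R^{m-j}.$$
Here $0\le k_i\le k$ are integers, $g$ is analytic, $g(t,0)=0$ and $\nabla_wg(t,0)=0$. We start with $j=k=0$, and we stop when $g\equiv0$, which includes the case $j=m$.

If $g\not\equiv0$, increase $k$ until $g(0,\cdot)\not\equiv0$. Let $G$ be the lowest nonzero homogeneous part of $g(0,\cdot)$, of degree $d\ge2$.

*The case $d=2$.* After a linear change of $w$ we have $\partial_1^2g(0,0)\ne0$. Write $w=(w_1,w')$, and let $w_1=\psi(t,w')$ solve $\partial_1g=0$. Then $\psi(t,0)=0$ and
$$g=\pm u_{j+1}^2+g(t,\psi(t,w'),w'),$$
where $u_{j+1}$ is $w_1-\psi$ times a nonvanishing analytic function. This is the induction step, with $k_{j+1}=k$.

*The case $d\ge3$.* We show that this case produces a fold. After a linear change of $w$, the map $J=\mathrm D_w\varphi_0(0)$ is isometric. For small $\varepsilon>0$ put
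$$t=\varepsilon^{d+1},\qquad u_i=\varepsilon^{d/2}t^{(k-k_i)/2}\bar u_i,\qquad w=\varepsilon\bar w,\qquad y=\varphi_t(u,w).$$
As $\varepsilon\to0$, we have $(y-x(t))/\varepsilon\to J\bar w$ and $\varepsilon^{-d}g(t,w)\to G(\bar w)$. Both limits are locally uniform with all derivatives in $(\bar u,\bar w)$. For $s\in\mathbb R$ and $b\in\mathbb R^{m-j}$, the spherical function
$$\Psi_\varepsilon=\frac{f_t(y)}{t^k\varepsilon^d}+\frac{s}{2\varepsilon^2}\|y-x(t)\|^2+\frac1\varepsilon\langle Jb,y-x(t)\rangle$$
therefore converges in the same sense, jointly in $(\bar u,\bar w,b)$, to
$$\Psi_0=\sum_i\pm\bar u_i^2+G(\bar w)+\tfrac s2\|\bar w\|^2+\langle b,\bar w\rangle.$$

Let $e$ maximize $|G|$ on the unit sphere, and put $M=G(e)\ne0$. By homogeneity, $\nabla G(e)=dMe$ and $\nabla^2G(e)e=d(d-1)Me$. Second-order optimality gives $M^{-1}\nabla^2G(e)\preceq d\,\mathbf 1$ on $e^\perp$. Since $d\ge3$, the eigenvalue $d(d-1)M$ is simple.

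Fix $s=-d(d-1)M$ and let $b=\beta e$. For $\beta=-dM-s$, the point $(0,e)$ is a fold of $\Psi_0$. Its kernel is spanned by $(0,e)$, and the third derivative in that direction is $d(d-1)(d-2)M$.

Consider the square system $\nabla\Psi_0=0$, $\det\nabla^2\Psi_0=0$ in the unknowns $(\bar u,\bar w,\beta)$. Its Jacobian at this fold is invertible. Indeed, the linearization of the first equation forces $\dot\beta=0$ and puts the remaining variation in the kernel. The determinant has nonzero derivative along the kernel, because the third derivative is nonzero.

The system for $\Psi_\varepsilon$ thus has a nearby solution for small $\varepsilon$. By continuity this solution is a fold, contrary to the hypothesis. So only $d=2$ occurs, and the induction ends after at most $m$ steps. ∎

*Proof of Theorem 3.2.* Part 2 follows from Lemma 2.2 and Proposition 3.1.

Let $\mathcal I$ be taut, hence analytic. By Lemma A.2 it suffices to bound $\|\mathrm D^2\Phi\|/\kappa^2$ on $\mathcal W$. Consider the compact analytic manifold
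$$\mathcal X=\{(x,\lambda,\nu)\mid \nu\in\mathrm N_x\mathcal I,\ \lambda^2+\|\nu\|^2=1\}.$$
Through $\eta=\nu/\lambda$, we identify $\mathcal W$ with the subset where $\lambda>0$ and $\det(\lambda\mathbf 1-S_\nu)\ne0$.

Suppose that the ratio is unbounded. Then it is unbounded near some $p_0\in\mathcal X$. By (A.1), the entries of $\mathrm D\Phi$ and $\mathrm D^2\Phi$ near $p_0$ are analytic functions divided by powers of $\lambda\det(\lambda\mathbf 1-S_\nu)$. Using Frobenius norms, the set
$$\{(p,\delta)\in\mathcal W\times(0,\infty)\mid \|\mathrm D\Phi\|_F^4<\delta\|\mathrm D^2\Phi\|_F^2\}$$
is therefore semianalytic near $(p_0,0)$, and this point lies in its closure. The curve selection lemma [Ł] gives an analytic arc $(p(t),\delta(t))$ that starts at $(p_0,0)$ and lies in the set for small $t>0$.

Apply Lemma A.3 to $p(t)$. The resulting parametrizations satisfy Lemma A.1 with a common $L$ and with $T=0$. Hence $\|\mathrm D^2\Phi\|\le C\kappa^2$ along the arc, contradicting $\delta(t)\to0$. ∎

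*Proof of Corollary 3.3.* Let $\mathcal I$ be taut, let $a\notin\mathcal F$, and let $B$ be the open ball around $a$ of radius $\min_x\rho(a,x)$. Continuation along radii extends the critical points of $d_a$ to disjoint smooth well-posed branches over $B$. By tautness, these branches contain all critical points over $B\setminus\mathcal F$.

The tuples over $B\setminus\mathcal F$ are dense in $\Pi^{-1}(B)$, because $\Pi$ is open on the dense set $\mathcal W$. The branches are closed in $\Pi^{-1}(B)$, so they exhaust it. Thus $B\cap\mathcal F=\emptyset$, and Theorem 3.2 gives the bound.

If $\mathcal I$ is not taut, there is a fold. Near it, $\Sigma$ is a hypersurface transverse to $\ker\mathrm D\Pi$, so $\mathcal F$ contains a piece of smooth hypersurface. In a suitable fixed ball $B$, the set $\{\operatorname{dist}(\cdot,\mathcal F)<\varepsilon\}$ then has volume at least $c\varepsilon$ for small $\varepsilon$.

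Along a normal ray, the eigenvalues of $H$ have the form $1-\lambda_i\|\eta\|$. For $s\le\frac12$, the set $\{\sigma<s\}\cap\Pi^{-1}(B)$ therefore has volume at most $Cs$ in the normal bundle. On it, the Jacobian $|\det H|$ of $\Pi$ is at most $Cs$. Hence $\{\kappa_{\max}>1/s\}\cap B$ has volume at most $Cs^2$.

Taking $s$ to be a small multiple of $\sqrt\varepsilon$, we find $a\in B\setminus\mathcal F$ with $\operatorname{dist}(a,\mathcal F)<\varepsilon$ and $\kappa_{\max}(a)\le C\varepsilon^{-1/2}$. ∎

### A.2. Proofs for Section 4

The next lemma is a version of the classical description of curvature spheres [CR]. We prove it because we need it when only one principal curvature is known to be free of folds.

**Lemma A.4.** *Let $\mathcal Z$ be a relatively open subset of $\Sigma$ without folds, on which $\dim\ker H=\mu$ is constant. Let $(a,x)\in\mathcal Z$, and let $\Lambda$ be the component of $x$ in $\{y\mid(a,y)\in\mathcal Z\}$.*

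1. *$\Pi$ maps a neighborhood of $(a,x)$ in $\mathcal Z$ onto a submanifold $\mathcal Y$ of codimension $\mu+1$.*
2. *$\Lambda$ is open in a round $\mu$-sphere $K$ on which $d_a$ is constant. The radius of $K$ is the length of the component of $x-a$ normal to $\mathcal Y$ at $a$.*
3. *$\dim\ker H=\mu$ at $(a,y)$ for every $y$ in the closure of $\Lambda$.*

*Proof.* Near a point of $\mathcal Z$, the $\mu$ eigenvalues of $S_\eta$ close to $1$ coincide. Otherwise, rescaling $\eta$ would give a nearby point of $\Sigma$ with a smaller kernel. Their common value $\lambda$ is smooth and homogeneous of degree one in $\eta$. So $\mathcal Z$ is locally the hypersurface $\{\lambda=1\}$.

For $v,w,w'\in\ker H$, eigenvalue perturbation gives
$$d\lambda(0,v)\,\langle w,w'\rangle=\langle(\nabla_vI\!I)(w,w'),\eta\rangle.$$
If $\mu=1$, the right side vanishes because there is no fold. If $\mu\ge2$, it is symmetric in $v,w,w'$ by the Codazzi equation, and choosing $0\ne w=w'\perp v$ gives $d\lambda(0,v)=0$. In both cases $\ker\mathrm D\Pi$ is tangent to $\mathcal Z$. So $\Pi|_{\mathcal Z}$ has constant rank $n-1-\mu$, which proves part 1.

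By (A.2), the function $\frac12\|\eta\|^2$ descends locally to a function $g$ on $\mathcal Y$, whose gradient is the tangential component of $\eta$. The local fiber over $a'\in\mathcal Y$ thus lies in
$$K(a')=\{a'-\eta'\mid \|\eta'\|^2=2g(a'),\ \mathrm P_{\mathrm T_{a'}\mathcal Y}\,\eta'=\nabla g(a')\}.$$
This is a sphere in an affine space of dimension $\mu+1$. The fiber has dimension $\mu$, so the sphere has positive radius and the fiber is open in it. The germ of $(\mathcal Y,g)$ at $a$ is locally constant along $\Lambda$, hence constant. This proves part 2 with $K=K(a)$.

The sets $\{a'\}\times K(a')$ form a smooth manifold that agrees with $\mathcal Z$ near each point of $\{a\}\times\Lambda$. By continuity, its tangent space lies in that of $\mathcal S$ also at $(a,y)$ with $y\in\overline\Lambda$. There the image of $\mathrm D\Pi$ contains $\mathrm T_a\mathcal Y$. It also contains $a-y\in\mathrm N_y\mathcal I$, which is not in $\mathrm T_a\mathcal Y$ because $K$ has positive radius. Hence $\dim\ker H\le\mu$, and semicontinuity gives equality. ∎

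We also need a simple reduction:

(∗) *If some $d_a$ has a spurious local minimizer, then this happens for some $a\notin\mathcal F$.*

Indeed, replace $\eta$ by $s\eta$ with $s<1$ close to $1$. The Hessian becomes $(1-s)\mathbf 1+sH\succ0$, and the minimizer remains spurious. It then persists under small changes of the input.

*Proof of Theorem 4.1.* For part 1, Proposition 3.1 shows that it suffices to find a fold with $H\succeq0$. Suppose there is none. Lemma A.4 then applies to the relatively open set
$$\mathcal Z=\{H\succeq0,\ \dim\ker H=1\}\subset\Sigma.$$
By its part 3, each $\Lambda$ is closed. By its part 2, each $\Lambda$ is therefore a full circle.

Let $a\notin\mathcal F$, and let $y$ be a critical point of $d_a$ of index one, with $\eta=a-y$. Exactly one eigenvalue $\lambda$ of $S_\eta$ exceeds $1$; let $v$ be its eigenvector. The point $a'=y+\eta/\lambda$ lies strictly between $y$ and $a$, and $(a',y)\in\mathcal Z$. So $\mathcal I$ contains a circle $K$ through $y$, tangent to $v$, on the sphere with center $a'$ through $y$.

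Apart from $y$, that sphere lies in the open ball with center $a$ and radius $\|\eta\|$. The arc $K\setminus\{y\}$ therefore connects the two descending directions $\pm v$ inside $\{d_a<d_a(y)\}$.

It follows that no critical point of $d_a$ merges two components of a sublevel set. Since $\mathcal I$ is connected, $d_a$ has exactly one local minimizer. By (∗), no input has a spurious local minimizer, contrary to the hypothesis.

For part 2, use the parametrizations from the proof of Proposition 3.1, and let $(a,x)\in\mathcal W_+$ have $\|\eta\|\le R$. Since $x$ is a global minimizer, Taylor's theorem gives
$$0\le\tfrac12A(u,u)s^2\pm\tfrac16T(u,u,u)s^3+Cs^4$$
for unit $u$ and $0<s\le s_0$, with $C$ and $s_0$ uniform. As $A$ is bounded, we may take $s$ to be a fixed multiple of $A(u,u)^{1/2}$. By homogeneity,
$$|T(u,u,u)|\le C\,A(u,u)^{1/2}\|u\|^2\quad\text{for all }u.$$
For $u=A^{-1}z$ with $\|z\|=1$, the right side is at most $C\kappa^{5/2}$. Lemmas A.1 and A.2 now apply with $\alpha=3/2$. ∎

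*Proof of Theorem 4.2.* Write $x=(z,w)$. The critical tuples are parametrized by $x\in\mathcal I_k$ and $\theta\in\mathbb R$ through
$$a_z=z+(\theta-1)h'(z),\qquad a_w=\theta w.$$
The Lagrangian $d_a+(\theta-1)(\frac12\|w\|^2+h)$ is stationary at $x$. Its Hessian is $\operatorname{diag}(E,\theta,\theta)$ with $E=1-h''+\theta h''$, and $H$ is the restriction of this form to the tangent plane.

That plane contains a nonzero vector with $z$-component zero, so $H\succeq0$ forces $\theta\ge0$. Since $\frac12\le h''\le1$, the Lagrangian is then convex on the slab $|z|\le1$. Hence every local minimizer is global. Moreover, $\mathcal W_+=\{\theta>0\}$, with $\sigma=\theta$ for $0\le\theta\le1$ and $\sigma\ge1$ for $\theta\ge1$.

Let $0<\theta\le1$ and put $\omega=\theta/E\le1$. Differentiate the formulas for $a$, and eliminate $dz$ and $dw$ using $\langle w,dw\rangle+h'\,dz=0$. This gives
$$(\|w\|^2+\omega h'^2)\,d\theta=\langle w,da_w\rangle+\omega h'\,da_z.$$
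Thus $\|\nabla_a\theta\|^2\le(\|w\|^2+\omega h'^2)^{-1}$, which is bounded away from the poles $z=\pm1$.

Near the poles we have $h'^2\ge c$ and $1-z^2\asymp\|w\|^2$, so $E\le C\|w\|^{2k-2}+\theta$. Hence either $\|w\|^2\ge\theta^{1/k}$ or $\omega\ge c\theta^{1/k}$. In all cases $\|\nabla_a\theta\|\le C\theta^{-1/(2k)}$. Integration along paths gives $\rho\ge c\min\{\theta,1\}^{1+1/(2k)}$ on $\mathcal W_+$, so the exponent is admissible.

For sharpness, consider the path
$$z=1-t^2,\qquad w=\big(\sqrt{-2h(z)},0\big),\qquad \theta=\frac1{h'(z)}\int_z^1(1-h'')$$
for small $t\ge0$. It starts in $\Sigma$, and $a_z=1-h'(1)$ is constant along it. We have $\theta\asymp t^{2k}$, while $a_w$ moves monotonically along a line with $\|a_w\|\asymp t^{2k+1}$. Hence $\kappa\asymp t^{-2k}$ and $\rho\le Ct^{2k+1}$. ∎

*Proof of Theorem 4.3.* The manifold $\mathcal S$ is connected and analytic. The function $\det S_\eta$ is not identically zero, since $S_\eta\succeq\mathbf 1$ at a farthest point. So outside a null set, $S_\eta$ is invertible and its eigenvalues have locally constant multiplicities.

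Take such a tuple $(a,x)\in\mathcal W_+$. Let $\lambda=1-\sigma\ne0$ be the largest eigenvalue of $S_\eta$, with multiplicity $\mu$, and put $a'=x+\eta/\lambda$. Lemma A.4 applies near $(a',x)$ and gives a manifold $\mathcal Y$ and a sphere $K$, of radius $r$ say.

*Step 1: $\|\nabla_a\sigma\|\le1/r$.* Regard $x$, $a'$ and $\sigma$ as functions of $a$, with $a'$ taking values in $\mathcal Y$. Differentiating $a=(1-\sigma)a'+\sigma x$ gives
$$da=(1-\sigma)\,da'+\sigma\,dx+(x-a')\,d\sigma.$$
Let $re$ be the component of $x-a'$ normal to $\mathcal Y$, so that $\|e\|=1$. Taking the inner product with $e$ yields
$$r\,d\sigma=\langle e,(\mathbf 1-\sigma\,\mathrm D\Phi)\,da\rangle.$$
By (1.1) we have $0\preceq\sigma\,\mathrm D\Phi\preceq\mathbf 1$, and the claim follows.

*Step 2: $r\ge\tau$.* By analyticity, all of $K$ lies in $\mathcal I$ and is critical for $d_{a'}$. Since $d_{a'}$ is Morse–Bott, $K$ is a component of its critical set. The Hessian of $f=\operatorname{sign}(\lambda)\,d_{a'}$ is positive semidefinite at $x$, so $K$ is a nondegenerate manifold of local minima of $f$.

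Choose a closed tubular neighborhood $U$ of $K$ in $\mathcal I$ and a level $\ell$ with $f|_K<\ell<\min_{\partial U}f$. These inequalities persist when $a'$ is moved slightly off $\mathcal F$; let $\tilde f$ be the perturbed function. Then $U\cap\{\tilde f\le\ell\}$ contains $K$ and is a union of components of $\{\tilde f\le\ell\}$. The fundamental class of $K$ is nonzero in $H_\mu(U;\mathbb Z_2)$, hence also in the homology of this sublevel set. By tautness it is nonzero in $H_\mu(\mathcal I;\mathbb Z_2)$.

If $r<\tau$, the flat ball bounded by $K$ would project continuously to $\mathcal I$ and contract $K$. This contradiction proves $r\ge\tau$.

*Step 3: conclusion.* On $\mathcal W_+$, the function $\sigma$ is locally Lipschitz in the coordinate $a$. By Steps 1 and 2, its gradient has norm at most $1/\tau$ almost everywhere. It is therefore locally $1/\tau$-Lipschitz, and integration along paths gives $\rho\ge\tau\sigma$.

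By tautness and (∗), there are no spurious minimizers. A path from $\mathcal W_+$ thus first meets $\Sigma$ at a degenerate global minimizer. By the Morse–Bott property this minimizer is not unique, so $\rho\ge\operatorname{dist}(a,\mathcal M)$.

Conversely, suppose that $a^*\in\mathcal M$ and $\|a^*-a\|<\rho$. Continuation gives a nondegenerate local minimizer $x^*$ of $d_{a^*}$, and $a^*$ has a nearest point $y\ne x^*$. Moving $a^*$ slightly toward $y$ makes $y$ the unique nearest point, while a local minimizer persists near $x^*$. That minimizer is spurious, a contradiction.

Hence $\rho=\operatorname{dist}(a,\mathcal M)$. At the tuples $(x,x)$ we have $\kappa=1$, and the infimum of $\rho$ over them is $\tau$. ∎

### A.3. Proofs for Section 5

*Proof of Proposition 5.1.* The Hessian $Q$ of $q$ has eigenvalues $\pm s_1,\pm s_2$, and the nonzero ones are simple. Since $F$ has rank two, $q$ is an irreducible quadratic. So $\mathcal I_{\rm MV}$ contains no open piece of a hyperplane.

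On an open dense set of points $x$, the following two properties therefore hold. First, $\nabla q(x)$ is not orthogonal to any eigenvector of $Q$ with nonzero eigenvalue. Second, the restriction of the form $Q$ to the tangent space, which is proportional to the second fundamental form, is nonzero.

Let $\lambda$ be an eigenvalue of largest modulus of this restriction, with unit eigenvector $v$. The first property gives $|\lambda|<s_1$. We also have $|\lambda|>s_2$. If $s_2=0$, this is the second property. If $s_2>0$, the plane spanned by the eigenvectors for $s_1$ and $s_2$ contains a nonzero tangent vector, whose Rayleigh quotient exceeds $s_2$ by the first property. Hence $M=\mathbf 1-Q/\lambda$ is invertible.

Put $a=x-\nabla q(x)/\lambda$. The quadratic function $d_a-q/\lambda$ is stationary at $x$ with Hessian $M$. Thus $H$ is the restriction of $M$ to the tangent space, and $H\succeq0$. Its kernel lies in the line $M^{-1}(\mathbb R\nabla q)$, so it equals $\mathbb Rv$, and $Mv=\beta\nabla q$ with $\beta\ne0$.

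For a curve $\gamma$ in $\mathcal I_{\rm MV}$ through $x$ with velocity $v$, we obtain
$$(d_a\circ\gamma)'''(0)=3\langle Mv,\gamma''(0)\rangle=-3\beta\,v^TQv=-3\beta\lambda\ne0.$$
So $(a,x)$ is a fold, and Proposition 3.1 applies. ∎
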